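# Approximating Stealthy Reachable Sets in Polynomial Time: An $O(\sqrt n)$ Guarantee and $n^{1/2-\epsilon}$ Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security of a control loop is often measured by the set of states that a sensor attack can induce without raising an alarm. The usual outer bounds on this set are cheap to compute, but they can be too large by any factor. In this manuscript, we determine how accurate a tractable bound can be. We consider a linear time-invariant plant of order $n$ with rational data, started at rest, whose perturbations and monitor are described by centered ellipsoids or boxes. We assume that the attack-free loop is stable and that the plant is detectable from the sensors that are not attacked. First, we give a system of linear matrix inequalities, constructed and solved in polynomial time, that describes a set containing the stealthy reachable set and contained in its dilation by $8\sqrt n$. The factor does not depend on time constants, conditioning, or the number of sensors and thresholds. Then, we prove that the exponent $1/2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$: the attacker's reach in one given direction cannot be approximated within $n^{1/2-\epsilon}$ in polynomial time, even if exactly one sensor is not attacked. If all sensors are attacked, and each perturbation and the monitor is described by one ellipsoid, the same quantity has a fully polynomial randomized approximation scheme.

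*Key words:* Networked control systems; Security metrics; Stealthy attacks; Reachable sets; Computational complexity.

## 1 Introduction

Networked control systems are commonly protected by a monitor that compares the received measurements with a prediction. An attacker who wants to stay hidden must keep this residual below the alarm threshold, and that requirement limits the damage. To decide whether a loop is secure, one has to compute this limit.

Mo and Sinopoli [2] expressed the limit as a reachable set. Murguia, Shames, Ruths, and Nešić [1] considered peak-bounded perturbations and attacks on a chosen subset of the sensors. They proposed two *security metrics*: the volume of the stealthy reachable set and its distance to a set of critical states. They evaluate both on an outer ellipsoid obtained from Linear Matrix Inequalities (LMIs), and use the values to rank sensors and designs; see also [3]. Such a ranking is meaningful only if the outer bound is close to the true set. No guarantee of this kind is proved in [1], and the ratio between the two sets can be arbitrarily large already for a scalar plant (Section 4.3). This paper asks how close a tractable bound can be.

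Several other methods evaluate the impact of attacks. Finite-horizon programs [4] are exact, but they need one variable per time step, and the relevant horizon can be exponential in the bit length of the data. The output-to-output gain [5] is tractable, but it constrains the energy of the residual rather than its peak. Peak-to-peak bounds have recently been given for attacks on all sensors [6], a case in which the monitor does not constrain the state. Even without state constraints, invariant ellipsoids can be arbitrarily conservative [7]. We know of no earlier polynomial-time bound on stealthy reachable sets whose accuracy depends only on the dimension.

Under the stability and detectability conditions of Assumption 1, the *main contributions* are as follows. 1) We give an explicit LMI description of a set that approximates the stealthy reachable set within the factor $8\sqrt n$, in all directions at once and in polynomial time (Theorem 1). This gives two-sided estimates of both metrics. 2) For the ellipsoidal bounds of [1] and attacks on all sensors, we show that the reach in a given direction can be estimated within $1\pm\epsilon$ in randomized polynomial time (Theorem 2). 3) With one sensor left unattacked, we show that the factor $n^{1/2-\epsilon}$ is unattainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3). Thus the partial attacks studied in [1] change the complexity of the problem, and $1/2$ is the exact exponent of the resulting loss.

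Other hardness results for linear systems concern exact reachability [8], exact verification of invariance [9], and containment between given convex sets [10]. Our proofs borrow ideas from elsewhere. For systems without inputs, it is known that the peak of a sum of $N$ exponentials is at most of order $\sqrt N$ times its local root mean square [11,12]. Proposition 1 is a substitute for this fact for systems with inputs. The weights in Lemma 1 are a variant of Lewis weights [13], and recursion (5) is the doubling step for Riccati equations [14]. The lower bound combines gap colouring [15], the product construction for the nearest codeword problem [16], randomly permuted colours [17], and sampled products of parities [18]. Encoding assignments as time instants is a standard device, used for instance in [19].

Section 2 treats a general linear system with quadratic constraints. Section 3 describes the attacked loop. The analysis tools are given in Section 4 and their limits in Section 5. Section 6 concludes, and the appendix deals with bit complexity.

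## 2 Preliminaries

In this section, we replace pointwise constraints by their averages over time blocks of doubling length. Proposition 1 bounds the loss, Lemma 2 bounds the number of blocks needed, and Proposition 2 writes the averaged problem as LMIs. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. Polynomial time refers to the bit length of the rational input data.

Consider the constrained system
$$
\xi_{k+1}=A\xi_k+Bd_k,\qquad z^i_k:=Q_i^{1/2}\begin{bmatrix}\xi_k\\ d_k\end{bmatrix},\qquad |z^i_k|\le 1,\quad i=1,\dots,q, \tag{1}
$$
where $\xi_k\in\mathbb R^N$, the pair $(A,B)$ is controllable, $Q_i\succeq0$, and $\sum_iQ_i\succ0$. We call $(\xi_k,d_k)$ the *sample* at time $k$. A *segment* of length $\ell$ from $\xi_0$ to $\xi_\ell$ is a sequence of samples at times $0,\dots,\ell-1$ that obeys the dynamics, but not necessarily the constraints. A *trajectory* is a solution of the dynamics on $\mathbb Z$ that vanishes for all sufficiently negative $k$.

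We partition $\mathbb Z$ into the following blocks of length $2^j$, $j\ge0$:
$$
I_j^+:=\{2^j-1,\dots,2^{j+1}-2\},\qquad I_j^-:=\{-k-1: k\in I_j^+\}.
$$

**Definition 1.** The reachable set $\mathcal R$ consists of the states $\xi_0$ of trajectories that satisfy $|z_k^i|\le1$ for all $i$ and $k$. The averaged set $\mathcal S_J$ consists of the states $\xi_0$ of trajectories that vanish outside the blocks $I_j^\pm$, $j<J$, and for which the mean of $|z^i_k|^2$ over each block is at most one for every $i$.

A *weight* is a vector $w\in\mathbb R^q$ with positive entries that sum to one. The $w$-*energy* of a segment is $\sum_{i,k}w_i|z_k^i|^2$. A segment is $w$-*minimal* if it has the least $w$-energy among segments with the same length and end states.

**Lemma 1.** *For every integer $M\ge2$, there exist a weight $w$ and numbers $\alpha_i(\ell,k)\ge0$, $0\le k<\ell<M$, such that*
$$
\sum_{\ell,k}\alpha_i(\ell,k)\le 2NM\qquad\text{for every } i, \tag{2}
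$$
*and every $w$-minimal segment of length $\ell<M$ and $w$-energy $\mathcal E$ satisfies $|z_k^i|^2\le\alpha_i(\ell,k)\,\mathcal E$.*

**Proof:** Fix $w$ and $\ell$, and map each segment of length $\ell$ to the vector $y=(\sqrt{w_i}\,z_k^i)_{i,k}$. Let $\mathcal T$ be the image of all segments, and let $\mathcal N$ be the image of those with both end states zero. The orthogonal complement $\mathcal H$ of $\mathcal N$ in $\mathcal T$ has dimension at most $2N$. Let $\rho_i(\ell,k;w)$ be the trace of the diagonal block $(i,k)$ of the orthogonal projector onto $\mathcal H$. A $w$-minimal segment has $y\in\mathcal H$. Therefore
$$
w_i|z_k^i|^2\le\rho_i(\ell,k;w)\,|y|^2,\qquad \sum_{i,k}\rho_i(\ell,k;w)\le2N .
$$
The spaces $\mathcal T$ and $\mathcal N$ are images of fixed subspaces under an invertible diagonal matrix that is continuous in $w$. Hence $a_i(w):=\sum_{\ell<M}\sum_k\rho_i(\ell,k;w)$ is continuous. Moreover, $1+\sum_ia_i(w)\le2NM$. The map
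$$
w\mapsto\left(\frac{a_i(w)+1/q}{1+\sum_{i'}a_{i'}(w)}\right)_{i=1,\dots,q}
$$
therefore sends the compact convex set of weights with all $w_i\ge1/(2NMq)$ into itself. By Brouwer's theorem, it has a fixed point $w$, and there $a_i(w)\le2NMw_i$. Take $\alpha_i(\ell,k):=\rho_i(\ell,k;w)/w_i$. ∎

A minimal segment may still have large peaks, for instance near its ends. The next proof removes them by choosing the ends at random.

**Proposition 1.** *For every $J$, $\ \mathcal S_J\subseteq\sqrt{18N}\;\mathcal R$.*

**Proof:** Take a trajectory as in the definition of $\mathcal S_J$. Choose $t_j\in I_j^+$, $j=0,\dots,J$, independently and uniformly. Note that $t_0=0$ and that the trajectory vanishes from time $t_J$ on. For $j<J$, let window $j$ consist of the times $t_j\le k<t_{j+1}$, and put $M_j:=3\cdot2^j$. This window has length less than $M_j$ and lies in $I_j^+\cup I_{j+1}^+$. For every weight, the energy of the trajectory on it is thus at most $M_j$.

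Let $w^{(j)}$ be the weight given by Lemma 1 for $M=M_j$. On window $j$, replace the trajectory by a $w^{(j)}$-minimal segment with the same end states. Do the same on the mirror image of each window under $k\mapsto-k-1$. The result is a random trajectory with the original state $\xi_0$. Denote its outputs by $\tilde z_k^i$.

Fix $i$, $j$, and a time $k\ge0$. If $k$ lies in window $j$, then the length of the window and the position of $k$ in it determine the pair $(t_j,t_{j+1})$. Each such pair has probability $1/(2\cdot4^j)$. By Lemma 1 and time invariance,
$$
\mathbb E\left[|\tilde z_k^i|^2\,\mathbf 1\{k\text{ lies in window }j\}\right]\le\frac{M_j\cdot 2NM_j}{2\cdot4^j}=9N .
$$
A time in $I_j^+$ can lie only in window $j-1$ or window $j$, and $\tilde z^i_k=0$ if $k$ lies in no window. Hence $\mathbb E|\tilde z_k^i|^2\le18N$. The same count applies for $k<0$.

The expectation of the random trajectory is a trajectory through $\xi_0$. By Jensen's inequality, its outputs have norm at most $\sqrt{18N}$ at all times. Dividing it by $\sqrt{18N}$ proves the claim. ∎

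Let $\Lambda>0$ bound $|\xi|$ over all samples that satisfy the constraints in (1). By controllability, there is $\kappa>0$ with the following property: for every $f\in\mathbb R^N$, there are segments of length $N$ from $0$ to $f$ and from $f$ to $0$ on which all $|z_k^i|\le\kappa|f|$.

**Lemma 2.** *If $2^J\ge16N\kappa\Lambda+N+2$, then $\mathcal R\subseteq\frac{17}{16}\mathcal S_J$.*

**Proof:** Take a trajectory that satisfies the constraints. Let $T:=\lceil16N\kappa\Lambda\rceil$, and multiply the sample at time $k$ by $\phi_k:=\max\{0,1-|k|/T\}$. At step $k$, the new sequence has the defect
$$
f_k:=\phi_{k+1}\xi_{k+1}-A\phi_k\xi_k-B\phi_kd_k=(\phi_{k+1}-\phi_k)\xi_{k+1}.
$$
We have $|f_k|\le\Lambda/T$, and $f_k=0$ unless $-T\le k<T$.

For each $k<0$, add the segment from $0$ to $f_k$, placed at times $k-N+1,\dots,k$. For each $k\ge0$, add the segment from $-f_k$ to $0$, placed at times $k+1,\dots,k+N$. Extended by zero, each correction has defect $-f_k$ at step $k$ and no other defect. The sum is therefore a trajectory.

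No correction affects time $0$, and at most $N$ of them affect any other time. So the new trajectory passes through $\xi_0$, vanishes for $|k|\ge T+N$, and has $|z_k^i|\le1+N\kappa\Lambda/T\le17/16$. ∎

Let $\mathcal K_j$ be the set of pairs of states that are joined by a segment of length $2^j$ on which the mean of each $|z_k^i|^2$ is at most one. By Definition 1, $p_0\in\mathcal S_J$ if and only if there are states $p_{\pm1},\dots,p_{\pm J}$ such that
$$
p_{\pm J}=0,\qquad (p_j,p_{j+1})\in\mathcal K_j,\qquad(p_{-j-1},p_{-j})\in\mathcal K_j,\qquad 0\le j<J. \tag{3}
$$
Although $\mathcal K_j$ involves $2^j$ samples, it has a short description. Put $G:=\begin{bmatrix}I&0\\A&B\end{bmatrix}$. For a matrix $Y$ with $3\times3$ blocks of size $N$, let $Y^{ab}$ be its principal submatrix on the block indices $a$ and $b$.

**Proposition 2.** *A pair $s\in\mathbb R^{2N}$ belongs to $\mathcal K_j$ if and only if there exist symmetric matrices $Z$, $X_0,\dots,X_j$, and $Y_0,\dots,Y_{j-1}$ satisfying*
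$$
\left\{\begin{aligned}
&Z\succeq0,\qquad \operatorname{tr}[Q_iZ]\le1\quad(1\le i\le q),\qquad X_0=GZG^T,\\
&Y_h\succeq0,\qquad X_h=\tfrac12\left(Y_h^{12}+Y_h^{23}\right),\qquad X_{h+1}=Y_h^{13}\quad(0\le h<j),\\
&\begin{bmatrix}1&s^T\\ s&X_j\end{bmatrix}\succeq0 .
\end{aligned}\right. \tag{4}
$$

**Proof:** Let $s\in\mathcal K_j$, and take a segment that shows it. Let $Z$ be the mean outer product of its samples. Cut the segment into consecutive pieces of length $2^h$, and let $X_h$ be the mean outer product of their pairs of end states. Let $Y_h$ be the mean outer product of the triples (start, midpoint, end) of the pieces of length $2^{h+1}$. Then (4) holds, with $X_j=ss^T$.

Conversely, assume (4) and fix a weight $w$. Let $\mathcal V_h^w(p,p')$ be the least $w$-energy of a segment of length $2^h$ from $p$ to $p'$. This is a nonnegative quadratic form on a subspace, and it equals $+\infty$ off that subspace. It satisfies
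$$
\mathcal V_{h+1}^w(p,p'')=\min_{p'}\left[\mathcal V_h^w(p,p')+\mathcal V_h^w(p',p'')\right]. \tag{5}
$$
For $X=\sum_as_as_a^T$, write $\mathcal V_h^w[X]:=\sum_a\mathcal V_h^w(s_a)$. This value does not depend on the decomposition, and it is additive and monotone in $X\succeq0$. Decomposing $Z$ and $Y_h$ into outer products gives
$$
\mathcal V_0^w[X_0]\le\sum_iw_i\operatorname{tr}[Q_iZ]\le1,\qquad
\mathcal V_{h+1}^w[X_{h+1}]\le\mathcal V_h^w[Y_h^{12}]+\mathcal V_h^w[Y_h^{23}]=2\,\mathcal V_h^w[X_h].
$$
Since $ss^T\preceq X_j$, it follows that
$$
\mathcal V_j^w(s)\le2^j\qquad\text{for every weight } w. \tag{6}
$$
Consider the vectors in $\mathbb R^q$ that dominate, entry by entry, the $q$ means of some segment of length $2^j$ with end states $s$. They form a nonempty convex subset of the nonnegative orthant, which is closed because $\sum_iQ_i\succ0$. If this set did not contain $(1,\dots,1)$, a nonnegative linear functional would separate the two strictly. A small positive perturbation of that functional, after normalization, would be a weight violating (6). Hence $s\in\mathcal K_j$. ∎

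The proof also shows that $s\in\mathcal K_j$ is equivalent to (6). The appendix uses this fact to prove the following lemma.

**Lemma 3.** *For rational data, linear functions can be maximized over $\mathcal S_J$ to relative accuracy $\epsilon$ in time polynomial in the input length, $J$, and $\log(1/\epsilon)$.*

**Remark 1.** All the arguments above treat the half-lines $k<0$ and $k\ge0$ separately. Keeping only $k\ge0$ gives a polynomial-time approximation, within the factor $5\sqrt N$, of the maximal controlled invariant set of (1). This covers every controllable system whose states and inputs are confined to a bounded symmetric polytope given by inequalities.

## 3 System & Monitor Description

In this section, we recall the model of [1] and define the set to be approximated.

### 3.1 System Dynamics

The plant and the received output are
$$
x^p_{k+1}=A^px^p_k+B^pu_k+Ev_k,\qquad \bar y_k=C^px_k^p+F\eta_k+\Gamma\delta_k, \tag{7}
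$$
with $x^p_k\in\mathbb R^n$, $\bar y_k\in\mathbb R^m$, perturbations $v_k$ and $\eta_k$, and attack $\delta_k$. The matrix $\Gamma$ consists of the columns of $I_m$ that correspond to the attacked sensors. We call the other sensors *honest* and put $C_H:=(I_m-\Gamma\Gamma^T)C^p$.

### 3.2 Filter, Controller, and System Monitor

The filter, its residual, and the controller of order $n$ are
$$
\begin{aligned}
\hat x_{k+1}&=A^p\hat x_k+B^pu_k+Lr_k, & r_k&=\bar y_k-C^p\hat x_k,\\
x^c_{k+1}&=A^cx_k^c+B^c\bar y_k, & u_k&=C^cx_k^c+D^c\bar y_k .
\end{aligned} \tag{8}
$$
With $e:=x^p-\hat x$, the loop is a linear system with state $\zeta:=(x^p,x^c,e)\in\mathbb R^{3n}$ and input $d:=(v,\eta,\delta)$. In [1], the perturbation bounds and the absence of alarms are expressed by
$$
|v_k|^2\le\bar v,\qquad|\eta_k|^2\le\bar\eta,\qquad r_k^T\Pi r_k\le1, \tag{9}
$$
with $\bar v,\bar\eta>0$ and $\Pi\succ0$. More generally, we write $\omega_k:=(v_k,\eta_k,r_k)$ and allow any finite list of conditions
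$$
\omega_k^TW_i\,\omega_k\le1,\qquad W_i\succeq0,\qquad\textstyle\sum_iW_i\succ0 . \tag{10}
$$
This includes (9), perturbations in boxes, and a separate threshold for each sensor.

**Definition 2.** A trajectory of (7)–(8) is *stealthy* if it satisfies (10) at all times. The *stealthy reachable set* $\mathcal R^x_\Gamma$ consists of the plant states visited by stealthy trajectories. The attacker's *reach* in direction $c$ is $h(c):=\sup\{c^Tx:x\in\mathcal R_\Gamma^x\}$.

Trajectories start at rest and may run for any length of time. So $\mathcal R_\Gamma^x$ is the union over time of the stealthy reachable sets of [1] for zero initial state.

**Assumption 1.** The attack-free interconnection of plant and controller is Schur stable, and $(A^p,C_H)$ is detectable.

Both conditions hold whenever the LMIs of [1, Theorem 1] are feasible. Indeed, those LMIs force the attack-free closed-loop matrix and $A^p-LC_H$ to be Schur.

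## 4 Analysis Tools: Guaranteed Bounds on the Attacker's Reachable Set

In this section, we apply the results of Section 2 to the attacked loop. We first need a crude bound on stealthy trajectories. Only its logarithm will matter, and its proof is in the appendix.

**Lemma 4.** *Under Assumption 1, one can compute in polynomial time rational matrices $\mathcal A,\mathcal B$ and numbers $\varrho>1$ and $\Lambda_0>0$ such that every trajectory of (7)–(8) satisfies*
$$
\zeta_{k+1}=\mathcal A\zeta_k+\mathcal B\omega_k,\qquad\text{with }\ \|\mathcal A^k\|\le\sqrt\varrho\,(1-1/\varrho)^{k/2}\ \text{ for } k\ge0, \tag{11}
$$
*and every stealthy trajectory satisfies $|(\zeta_k,d_k)|\le\Lambda_0$ for all $k$.*

### 4.1 Outer and Inner Approximations

**Theorem 1.** *Consider the loop (7)–(8) with rational data, constraints (10), and any attack matrix $\Gamma$ for which Assumption 1 holds. In polynomial time, one can construct a system of LMIs whose feasible set has a linear image $\mathcal O_\Gamma\subseteq\mathbb R^n$ satisfying*
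$$
\mathcal R_\Gamma^x\subseteq\mathcal O_\Gamma\subseteq8\sqrt n\;\mathcal R^x_\Gamma .
$$
*Linear functions can be maximized over $\mathcal O_\Gamma$ to relative accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

**Proof:** Since $r=C^pe+F\eta+\Gamma\delta$, each condition in (10) is a quadratic constraint on $(\zeta,d)$. Add the constraint $|(\zeta,d)|\le\Lambda_0$, which by Lemma 4 excludes no stealthy trajectory. Restrict the loop to its controllable subspace, using a rational basis. If that subspace is zero, there is nothing to prove. Otherwise, we obtain a system of the form (1) with $N\le3n$. By time invariance, $\mathcal R_\Gamma^x$ is the image of $\mathcal R$ under the map that reads off $x^p$.

Values of $\Lambda$ and $\kappa$ of polynomial bit length follow from $\Lambda_0$ and the inverse of the $N$-step controllability Gramian. The least $J$ allowed by Lemma 2 is therefore polynomial in the input length. Let $\mathcal O_\Gamma$ be the image of $\frac{17}{16}\mathcal S_J$. Lemma 2 and Proposition 1 give
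$$
\mathcal R_\Gamma^x\subseteq\mathcal O_\Gamma\subseteq\tfrac{17}{16}\sqrt{54n}\;\mathcal R_\Gamma^x,
$$
and $\frac{17}{16}\sqrt{54}<7.9$. The LMIs are (3) and (4), which contain $O(J^2)$ matrix blocks. The last claim is Lemma 3. ∎

**Remark 2.** For the constraints (9), one can extract a single ellipsoid. There are then four constraints in (1). Take equal weights $w$, average the $2J$ forms $2^{-j}\mathcal V_j^w$ that correspond to (3), and minimize over $p_{\pm1},\dots,p_{\pm(J-1)}$. The unit sublevel set of the resulting form in $p_0$ lies between $\mathcal S_J$ and $\sqrt{8J}\,\mathcal S_J$. This gives an outer ellipsoid within $O(\sqrt{nJ})$ of $\mathcal R_\Gamma^x$.

### 4.2 Volume and Distance to Critical States

The critical states in [1] form a union of half-spaces $c^Tx\ge b$. The distance from $\mathcal R_\Gamma^x$ to such a half-space is $\max\{0,b-h(c)\}/|c|$. Evaluating the second metric thus amounts to evaluating the reach.

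**Corollary 1.** *In the setting of Theorem 1, one can compute in polynomial time, for any rational $c$, a number $\hat h$ with*
$$
h(c)\le\hat h\le8\sqrt n\,h(c).
$$
*The quantity $\operatorname{Vol}[\mathcal R_\Gamma^x]^{1/n}$ can be estimated within the same factor in randomized polynomial time.*

**Proof:** For the reach, maximize $c^Tx$ over $\mathcal O_\Gamma$. If $\mathcal O_\Gamma$ is not full-dimensional, which is decided by linear algebra, the volume is zero. Otherwise, optimization over $\mathcal O_\Gamma$ gives a weak membership oracle [20], and the algorithm of [21] estimates its volume within any fixed factor greater than one. The margin between $7.9$ and $8$ absorbs the numerical errors. ∎

The estimate gives conclusions in both directions. If $\hat h<b$, no stealthy attack reaches the half-space. If $\hat h>8\sqrt n\,b$, some stealthy attack reaches it under admissible perturbations. When there is no honest sensor, this gap can be closed.

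**Theorem 2.** *Consider the loop (7)–(8) with rational data, constraints (9), and $\Gamma=I_m$, and let Assumption 1 hold. Given rational $c$ and $\epsilon\in(0,1)$, a randomized algorithm returns, with probability at least $3/4$, a number between $(1-\epsilon)h(c)$ and $(1+\epsilon)h(c)$. Its running time is polynomial in the input length and $1/\epsilon$.*

**Proof:** The attack can now give $r_k$ any value, so $\omega_k$ in (11) is a free input subject only to (9). Put $N=3n$, $\bar c=(c,0,0)$, and
$$
f(\tau):=\operatorname{diag}\left[\sqrt{\bar v}\,I,\sqrt{\bar\eta}\,I,\Pi^{-1/2}\right]\mathcal B^T(\mathcal A^T)^{\tau-1}\bar c,\qquad\tau\ge1 .
$$
Let $g(\tau)$ be the sum of the norms of the three blocks of $f(\tau)$. Then $h:=h(c)=\sum_{\tau\ge1}g(\tau)$ and $|f|\le g\le\sqrt3|f|$.

Let $\tau$ maximize $\tau|f(\tau)|$, call the maximum $M$, and put $\ell=\lfloor\tau/2\rfloor$. All windows $(f(\sigma),\dots,f(\sigma+\ell))$, $\sigma\ge1$, lie in one subspace of dimension at most $N$. Some diagonal block of the orthogonal projector onto it, say the one in position $k\in\{0,\dots,\ell\}$, has trace at most $N/(\ell+1)$. Using the window that starts at $\tau-k$, we get
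$$
\frac{M^2}{\tau^2}=|f(\tau)|^2\le\frac N{\ell+1}\sum_{|\sigma-\tau|\le\ell}|f(\sigma)|^2\le\frac{2N}\tau\cdot\frac{2M}\tau\cdot h .
$$
Hence $M\le4Nh$, and $\sigma g(\sigma)\le7Nh$ for every $\sigma\ge1$.

By the Cayley–Hamilton theorem, either $h=0$ or one of $f(1),\dots,f(N)$ is nonzero. In the latter case, $\log(1/h)$ is at most polynomial in the input length. By (11), there is then a polynomially bounded $J$ with $\sum_{\sigma\ge2^J}g(\sigma)\le\epsilon h/3$.

Choose $j$ uniformly in $\{0,\dots,J-1\}$ and then an integer $\sigma$ uniformly in $[2^j,2^{j+1})$. The random variable $J2^jg(\sigma)$ has mean $\sum_{\sigma<2^J}g(\sigma)$ and takes values in $[0,7NJh]$. By Chebyshev's inequality, the average of $O(NJ/\epsilon^2)$ copies is within $\epsilon h/3$ of this mean with probability at least $3/4$.

Each copy is evaluated by repeated squaring. All powers of $\mathcal A$ have norm at most $\sqrt\varrho$, so each of the $O(J)$ products amplifies rounding errors by a factor $O(\sqrt\varrho)$. Polynomially many digits keep the resulting error below $\epsilon h/3$. ∎

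### 4.3 A Scalar Example

Let $n=1$, $A^p=1-\mu$ with $0<\mu<1$, $B^p=1$, $C^p=(0,1)^T$, $E=0$, and $F=0$. Let the first sensor be attacked, and take $L=(-1,0)$, $\Pi=I_2$, and $u_k=\Gamma^T\bar y_k$. Then $\hat x\equiv0$ and $r_k=(u_k,x_k^p)$, so $\mathcal R_\Gamma^x\subseteq[-1,1]$.

The method of [1] treats the whole residual as a free input. This discards the fact that its honest component equals $x_k^p$, and leaves the system $x^p_{k+1}=(1-\mu)x^p_k+u_k$ with $|u_k|\le1$. Every asymptotic ellipsoid obtained in that way contains $(-1/\mu,1/\mu)$. In contrast, Theorem 1 gives $\mathcal O_\Gamma\subseteq[-8,8]$ for every $\mu$.

## 5 Fundamental Limits: Hardness of Bounding the Attacker's Reachable Set

Next, we show that the exponent in Theorem 1 cannot be improved, and that Theorem 2 fails as soon as one sensor is honest, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The plant will be a bank of lightly damped oscillators, and the honest sensor will read a signed sum of them. If the phases align at some time instants, the sensor restricts the attacker severely. If they never align, the attacker reaches about $\sqrt n$ times further.

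We use the following theorem of Petrank [15]. There is a constant $\gamma>0$ for which it is NP-hard to distinguish between two kinds of graphs:

* **(Y)** the graph is 3-colourable;
* **(N)** every 3-colouring leaves at least a fraction $\gamma$ of the edges monochromatic.

### 5.1 From Graphs to Frequencies

**Lemma 5.** *For every integer $K\ge1$, there are a rational $p\in(0,1/6]$ and a polynomial-time algorithm with the following behaviour. Given a graph, it either reports correctly that the graph is not 3-colourable, or returns a nonempty affine subspace $\mathcal Y\subseteq\mathbb F_2^S$, with $S$ at least the number of edges, such that:*

* *in case (Y), some random element of $\mathcal Y$ has each coordinate equal to one with probability exactly $p$;*
* *in case (N), every element of $\mathcal Y$ has at least $KpS$ ones.*

**Proof:** For each edge, introduce six binary variables, one for each proper colouring of its two ends. Require that their sum be one modulo two. For each vertex $v$, colour $a$, and edge at $v$, consider the sum modulo two of the variables of that edge that give $v$ the colour $a$. Require this sum to have the same value $y_{v,a}$ for all edges at $v$. Let $\mathcal Y_1$ be the solution set. A proper colouring gives a solution, so we may stop if $\mathcal Y_1$ is empty.

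In case (Y), permute the colours of a proper colouring uniformly at random. Each variable then equals one with probability $1/6$.

In case (N), take any solution. Give $v$ the colour $a$ if $y_{v,a}$ is the only nonzero value at $v$, and any colour otherwise. An edge with exactly one nonzero variable is then properly coloured, and every other edge has at least three nonzero variables. The fraction of ones is thus at least $(1+2\gamma)/6$.

Write $\mathcal Y_1=y^\circ+\mathcal U$ with $\mathcal U$ a linear subspace. Define $\mathcal Y_{j+1}$ as the set of matrices for which there is $y\in\mathcal Y_j$ such that row $i$ lies in $y_iy^\circ+\mathcal U$ for every $i$. This is an affine subspace, computable by linear algebra. Rows with $y_i=1$ belong to $\mathcal Y_1$. By induction, in case (N) every element of $\mathcal Y_j$ has a fraction at least $(1+2\gamma)^j6^{-j}$ of ones.

In case (Y), the tensor product of $j$ independent copies of the random element above lies in $\mathcal Y_j$, and each of its coordinates equals one with probability $6^{-j}$. Choose a constant $j\ge1$ with $(1+2\gamma)^j\ge K$, and put $p=6^{-j}$ and $\mathcal Y=\mathcal Y_j$. ∎

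The probability $p$ is known even though the colouring is not. This is what will allow us to write down the critical direction $c$. Below, the constants in $O(\cdot)$ may depend on $K$, and $\mathrm i$ is the imaginary unit.

**Lemma 6.** *Let $\mathcal Y$ be as in Lemma 5, and put $D:=S^K$. A randomized polynomial-time algorithm returns an integer $T$ with $\log T=O(S\log^2D)$ and, for $l=1,\dots,D$, signs $\sigma_l$, frequencies $\lambda_l\in(2\pi/T)\mathbb Z$, and rationals $\beta_l\ge\frac12D^{-3/(2K)}$, such that:*

* *in case (Y), for every output of the algorithm, there is a random time $\tau\in\{0,\dots,T-1\}$ with*
$$
\left|\mathbb E_\tau\left[\sigma_le^{\mathrm i\lambda_l\tau}\right]-\beta_l\right|\le1/D\qquad\text{for all } l; \tag{12}
$$
* *in case (N), with probability at least $0.9$,*
$$
\Big|\sum_{l=1}^D\sigma_l\cos(\lambda_l\tau)\Big|\le\Delta:=3\sqrt{D\ln(20T)}\qquad\text{for all }\tau\in\mathbb Z. \tag{13}
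$$

**Proof:** *Step 1: a random parity.* Put $t:=\lceil\ln D/(2Kp)\rceil$ and $V:=tS$. Fix an affine surjection $b\mapsto(y^1,\dots,y^t)$ from $\mathbb F_2^V$ onto $\mathcal Y^t$. Independently for each of the $t$ copies, select nothing with probability $1/2$, and otherwise select one coordinate uniformly. Let $\chi(b)$ be $-1$ raised to the sum of the selected coordinates. We can write
$$
\chi(b)=\sigma(-1)^{a^Tb},\qquad\sigma\in\{\pm1\},\quad a\in\{0,1\}^V .
$$
Put $\beta:=(1-2p)^{t'}$, where $t'$ is the number of selected coordinates. Since $p\le1/6$, we have $\beta\ge e^{-3pt}\ge\frac12D^{-3/(2K)}$.

In case (Y), let $b$ be a preimage of $t$ independent copies of the random element of Lemma 5. Then $\mathbb E_b\,\chi(b)=\beta$ for every selection. In case (N), fix any $b$, and let $f_j\ge Kp$ be the fraction of ones in $y^j$. Averaging over the selection gives
$$
0\le\mathbb E\,\chi(b)=\prod_{j=1}^t(1-f_j)\le e^{-Kpt}\le D^{-1/2}. \tag{14}
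$$

*Step 2: from bits to phases.* Put $U:=2VD^2$, choose $\rho$ uniformly in $\{0,\dots,U-1\}^V$ independently of the selection, and define
$$
\psi(\theta):=\sigma e^{\mathrm i(a+2\rho)^T\theta},\qquad\theta\in\mathbb R^V .
$$
Then $\psi(\pi b)=\chi(b)$. We claim that in case (N),
$$
|\mathbb E\,\psi(\theta)|\le2D^{-1/2}\qquad\text{for all }\theta. \tag{15}
$$
The expectation is the product of $\mathbb E[\sigma e^{\mathrm ia^T\theta}]$ and the numbers $\mathbb E\,e^{2\mathrm i\rho_j\theta_j}$, all of modulus at most one. If some $\theta_j$ is at distance at least $1/(VD)$ from $\pi\mathbb Z$, then
$$
|\mathbb E\,e^{2\mathrm i\rho_j\theta_j}|\le\frac1{U|\sin\theta_j|}\le\frac{\pi VD}{2U}\le\frac1D .
$$
Otherwise, there is $b\in\{0,1\}^V$ such that every $\theta_j$ is within $1/(VD)$ of $\pi b_j$ modulo $2\pi$. Then $|\sigma e^{\mathrm ia^T\theta}-\chi(b)|\le1/D$, and (14) gives (15).

*Step 3: from phases to time.* Put $M:=8UVD$, $T:=M^V$, and $\theta_j(\tau):=2\pi\tau/M^j$ for $j=1,\dots,V$. Then $\log T=O(S\log^2D)$, and $\psi(\theta(\tau))=\sigma e^{\mathrm i\lambda\tau}$ for some $\lambda\in(2\pi/T)\mathbb Z$. The algorithm returns $D$ independent copies of $(\sigma,\lambda,\beta)$.

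For $b\in\{0,1\}^V$, let $\tau_b:=\frac12\sum_{j=1}^Vb_jM^j$, which is an integer less than $T$. Since $M$ is even, $\theta_j(\tau_b)$ is within $\pi/(M-1)$ of $\pi b_j$ modulo $2\pi$. The entries of $a+2\rho$ sum to at most $2UV$. Therefore
$$
|\sigma e^{\mathrm i\lambda\tau_b}-\chi(b)|\le\frac{2\pi UV}{M-1}\le\frac1D .
$$
In case (Y), taking $\tau=\tau_b$ with the random $b$ of Step 1 proves (12).

In case (N), fix $\tau$. By (15), the sum in (13) has mean at most $2\sqrt D$ in absolute value. By Hoeffding's inequality, it deviates from its mean by more than $\sqrt{2D\ln(20T)}$ with probability at most $1/(10T)$. The sum has period $T$, so a union bound proves (13). ∎

### 5.2 Distance to Critical States: Lower Bound

**Theorem 3.** *Let $\epsilon\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm, deterministic or randomized, computes a number $\hat h$ with*
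$$
h(c)\le\hat h\le n^{1/2-\epsilon}h(c)
$$
*for all rational loops (7)–(9) satisfying Assumption 1 and all rational $c$. This remains true for loops with exactly one honest sensor, a stable plant, a stable filter, a static controller, $\Pi=I$, and no perturbations.*

**Proof:** Fix an integer $K>2/\epsilon$, and apply Lemmas 5 and 6 to a graph. Put $n:=2D$ and identify $\mathbb R^n$ with $\mathbb C^D$. Define
$$
\Omega:=\operatorname{diag}\left[e^{-\mathrm i\lambda_l}\right],\qquad\mu:=\frac1{DT},\qquad Hx:=\operatorname{Re}\sum_l\sigma_lx_l,\qquad c^Tx:=\operatorname{Re}\sum_l\beta_lx_l .
$$
Compute a rational matrix $A^p$ with $\|A^p-(1-2\mu)\Omega\|\le\mu$. This takes polynomial time, and gives $\|A^p\|\le1-\mu$ and $\|A^p-\Omega\|\le3\mu$. Use $n+1$ sensors, of which the first $n$ are attacked, and take
$$
B^p=\mu I_n,\quad C^p=\begin{bmatrix}\frac12I_n\\H\end{bmatrix},\quad L=\begin{bmatrix}-\mu I_n&0\end{bmatrix},\quad u_k=\Gamma^T\bar y_k,\quad\Pi=I,\quad E=0,\quad F=0 .
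$$
Both the attack-free closed-loop matrix and $A^p-LC^p$ equal $A^p+\frac\mu2I_n$, which is Schur. Since $A^p$ is Schur as well, Assumption 1 holds.

The filter reduces to $\hat x_{k+1}=(A^p+\frac\mu2I_n)\hat x_k$. Hence $\hat x\equiv0$ and $r_k=(u_k,Hx_k)$, where $x_k:=x_k^p$. The attack can give $u_k$ any value. The stealthy trajectories are therefore exactly the trajectories of
$$
x_{k+1}=A^px_k+\mu u_k,\qquad|u_k|^2+(Hx_k)^2\le1 . \tag{16}
$$

*Case (Y).* Take any trajectory of (16). By induction, $|x_k|\le1$, and hence $|x_{k+1}-\Omega x_k|\le4\mu$. Since $\Omega$ is an isometry, $|\Omega^{-\tau}x_0-x_{-\tau}|\le4\mu\tau\le4/D$ for $0\le\tau<T$. Using $\|H\|=\sqrt D$ and $Hx_{-\tau}\le1$, we obtain
$$
\operatorname{Re}\sum_l\sigma_le^{\mathrm i\lambda_l\tau}(x_0)_l=H\Omega^{-\tau}x_0\le1+\frac4{\sqrt D}.
$$
Average this inequality over the random time in (12). Since $\sum_l|(x_0)_l|\le\sqrt D$, we get $c^Tx_0\le1+5/\sqrt D$. Thus $h(c)\le6$.

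*Case (N).* Assume that (13) holds. Let $\mathbf 1\in\mathbb C^D$ be the vector of ones, and put
$$
x_k:=\frac{\max\{0,1-\mu|k|\}}{8\Delta}\,\Omega^k\mathbf 1,\qquad u_k:=\frac{x_{k+1}-A^px_k}\mu .
$$
Since $\Delta\ge\sqrt D$, we have $|x_k|\le1/8$ and $|x_{k+1}-\Omega x_k|\le\mu/8$. It follows that $|u_k|\le1/8+3/8=1/2$. By (13), $|Hx_k|\le1/8$. So this trajectory satisfies (16) at all times. As $\log T=O(D^{1/K}\log^2D)$,
$$
h(c)\ge c^Tx_0=\frac{\sum_l\beta_l}{8\Delta}\ge\frac{D^{1/2-3/(2K)}}{48\sqrt{\ln(20T)}}\ge\frac{D^{1/2-2/K}}{O(\log D)} .
$$
Because $2/K<\epsilon$, this exceeds $6n^{1/2-\epsilon}$ for all sufficiently large graphs.

An algorithm as in the statement would return $\hat h\le6n^{1/2-\epsilon}$ in case (Y). In case (N), it would return a larger value whenever (13) holds. It would thus distinguish the two cases in randomized polynomial time with bounded error, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

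**Remark 3.** Theorem 3 applies to every kind of outer bound that can be constructed, and over which linear functions can be maximized, in polynomial time. Ellipsoids, zonotopes, and polytopes are examples. The hard loops have time constants that grow faster than any polynomial in $n$. Some such feature is needed: the proof of Lemma 2, with $T=\lceil N\kappa\Lambda/\epsilon\rceil$, shows that a convex program over $O(T+N)$ time steps achieves the factor $1+\epsilon$. Theorem 1 replaces this horizon by its logarithm, at the price of the factor $8\sqrt n$.

## 6 Conclusion

We have studied linear loops that start at rest, are stable without attacks, and are detectable from their honest sensors. For these loops, LMIs of polynomial size describe the stealthy reachable set within the factor $8\sqrt n$, which gives two-sided estimates of the security metrics of [1]. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method bounds the attacker's reach within $n^{1/2-\epsilon}$. For the constraints of [1], this difficulty appears with the first honest sensor.

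Our lower bound concerns the reach, and hence the set and the distance to critical states. It does not cover estimates of the volume alone. It also remains open whether a single ellipsoid with ratio $O(\sqrt n)$ can be found in polynomial time, and whether similar guarantees hold for the synthesis of controllers and monitors.

## References

[1] C. Murguia, I. Shames, J. Ruths, and D. Nešić. Security metrics of networked control systems under sensor attacks (extended preprint). arXiv:1809.01808, 2018.

[2] Y. Mo and B. Sinopoli. On the performance degradation of cyber-physical systems under stealthy integrity attacks. *IEEE Trans. Automatic Control*, 61, 2016.

[3] N. Hashemi and J. Ruths. Co-design for security and performance: LMI tools. arXiv:1909.12452, 2019.

[4] N. H. Hirzallah and P. G. Voulgaris. On the computation of worst attacks: a LP framework. *American Control Conference*, 2018.

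[5] A. Teixeira, H. Sandberg, and K. H. Johansson. Strategic stealthy attacks: the output-to-output $\ell_2$-gain. *IEEE Conference on Decision and Control*, 2015.

[6] A. Stafström, D. Arnström, A. Miksits, and D. Umsonst. Peak bounds for the estimation error under sensor attacks. arXiv:2602.04568, 2026.

[7] S. Venkatesh and M. A. Dahleh. Does star norm capture $\ell_1$ norm? *American Control Conference*, 1995.

[8] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell. On the decidability of reachability in linear time-invariant systems. arXiv:1802.06575, 2018.

[9] M. E. Villanueva and B. Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773, 2026.

[10] A. Kulmburg, L. Schäfer, and M. Althoff. Approximability of the containment problem for zonotopes and ellipsotopes. arXiv:2404.11185, 2024.

[11] P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Mathematische Annalen*, 316, 2000.

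[12] T. Erdélyi, C. Musco, and C. Musco. Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340, 2020.

[13] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

[14] B. D. O. Anderson. Second-order convergent algorithms for the steady-state Riccati equation. *International Journal of Control*, 28, 1978.

[15] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4, 1994.

[16] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Computer and System Sciences*, 54, 1997.

[17] O. Goldreich, S. Micali, and A. Wigderson. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. *J. ACM*, 38, 1991.

[18] J. Håstad and S. Venkatesh. On the advantage over a random assignment. *Random Structures & Algorithms*, 25, 2004.

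[19] V. D. Blondel and N. Portier. The presence of a zero in an integer linear recurrent sequence is NP-hard to decide. *Linear Algebra and its Applications*, 351–352, 2002.

[20] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[21] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 38, 1991.

## A Bit Complexity

### A.1 Proof of Lemma 3

We use the following result on the ellipsoid method [20, Chapter 4]. Suppose that a convex body is given by a weak membership oracle, together with an inscribed and a circumscribed ball. Then a concave function that can be evaluated to any precision can be maximized over the body. The running time is polynomial in the dimension and in the bit lengths of the balls and the accuracy. Below, "poly" denotes a polynomial in the input length, $J$, and $\log(1/\epsilon)$.

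*Evaluation of $\mathcal V_j^w$.* Let $w$ be a rational weight with all $w_i\ge\epsilon/q$, and let $j_0$ be the least integer with $2^{j_0}\ge2N$. For $j\le j_0$, the form $\mathcal V_j^w$ and its domain are computed exactly from a least-squares problem of polynomial size.

For $j\ge j_0$, we can steer from $p$ to $0$, wait, and steer from $0$ to $p'$. Hence $\mathcal V_j^w(p,p')\le N\kappa^2(|p|^2+|p'|^2)$. On the other hand, $\sum_iw_iQ_i\succeq(\epsilon/q)\sum_iQ_i\succeq2^{-\mathrm{poly}}I$, and the first and last samples of a segment determine $p$ and $p'$. So all eigenvalues of $\mathcal V_j^w$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

Rounding the entries of this form to polynomially many digits therefore changes it by a factor between $1-\epsilon/J$ and $1+\epsilon/J$. Recursion (5) is monotone and positively homogeneous, so these factors multiply. Running (5) with rounding after each step gives $\mathcal V_j^w$, $j<J$, to relative accuracy $O(\epsilon)$.

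*Membership in $\mathcal K_j$.* By (6), the square of the gauge of $\mathcal K_j$ at $s$ is $2^{-j}\sup_w\mathcal V_j^w(s)$. The function $w\mapsto\mathcal V_j^w(s)$ is an infimum of nonnegative linear functions, so it is concave. Replacing each $w_i$ by $(1-\epsilon)w_i+\epsilon/q$ loses at most a factor $1-\epsilon$. The supremum can thus be computed to relative accuracy $O(\epsilon)$ by the ellipsoid method.

*Optimization.* The tuples $(p_j)$ that satisfy (3) form a symmetric convex body in a rational subspace. That subspace is defined by $p_{\pm J}=0$ and by the domains of the forms with $j<j_0$. The bounds above, for equal weights, show that the body contains a centered ball of radius $2^{-\mathrm{poly}}$ and lies in one of radius $2^{\mathrm{poly}}$. The previous paragraph gives a weak membership oracle for it. A second application of the ellipsoid method maximizes any linear function of $p_0$. The maximum is either zero or at least $2^{-\mathrm{poly}}$, so additive accuracy gives relative accuracy. ∎

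### A.2 Proof of Lemma 4

Compute a rational gain $L'$ that makes the observable part of $(A^p,C_H)$ nilpotent. This takes polynomial time by Gaussian elimination. By detectability, $A^p-L'C_H$ is Schur. From $r=C^pe+F\eta+\Gamma\delta$, we get
$$
C_He=(I_m-\Gamma\Gamma^T)(r-F\eta),\qquad\delta=\Gamma^T(r-C^pe-F\eta).
$$
The error equation $e_{k+1}=A^pe_k-Lr_k+Ev_k$ can therefore be written as
$$
e_{k+1}=(A^p-L'C_H)e_k+L'(I_m-\Gamma\Gamma^T)(r_k-F\eta_k)-Lr_k+Ev_k .
$$
Substituting $\delta$ into the plant and controller equations gives $\zeta_{k+1}=\mathcal A\zeta_k+\mathcal B\omega_k$. The matrix $\mathcal A$ is block triangular, and its diagonal blocks are the attack-free closed-loop matrix and $A^p-L'C_H$. So $\mathcal A$ is Schur.

Solve the rational linear system $P=I+\mathcal A^TP\mathcal A$ exactly, and put $\varrho:=\operatorname{tr}[P]$. Then $I\preceq P\preceq\varrho I$ and $\mathcal A^TP\mathcal A\preceq(1-1/\varrho)P$, which gives the bound in (11). Summing it yields $\sum_{k\ge0}\|\mathcal A^k\|\le2\varrho^{3/2}$.

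Since $\sum_iW_i\succ0$, condition (10) bounds $|\omega_k|$ by a number of polynomial bit length. On stealthy trajectories, the same then holds for $|\zeta_k|$ and, by the formula for $\delta$, for $|d_k|$. This gives $\Lambda_0$. ∎
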